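# Limits of Safe Conformal Planning with Predictor Updates: A Sharp Threshold at Closed-Loop Gain 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal planner avoids a tube around the predicted trajectory of other agents. When these agents react to the plan, the tube must be learned from episodes that are themselves safe. Mirzaeedodangeh, Shekhtman, Matni and Lindemann do this for a fixed predictor, and prove convergence when a closed-loop gain $\kappa$ is below $1/3$. We show that $1/3$ is the exact limit of efficient safe learning once the predictor is learned too.

We assume a known gain $\kappa<1$, a planner that is Lipschitz in the tube, a valid initial tube, one open-loop policy per episode, and a risk level $\alpha<1/2$. The benchmark is the narrowest tube that is valid under its own policy at a stricter level $\alpha'\in(0,\alpha)$.

For $\kappa\ge1/3$, we construct systems with horizon $T$ in which the benchmark radius is zero, yet every safe learner needs $2^{\Omega(T\alpha'/\alpha)}$ episodes to get below radius one. This holds even with unlimited rollouts per episode. For $\kappa<1/3$, equally many episodes are needed to beat the approximation factor $(1-\kappa)/(1-3\kappa)$. If $\alpha'<\alpha/(d+1)$, where $d$ is the environment's state dimension, we attain this factor up to any additive tolerance with a number of episodes linear in $T$. For every $\alpha'<\alpha$, we attain any factor above twice this value with a number of episodes independent of $T$ and $d$. The threshold at $1/3$ disappears if unsafe episodes are allowed.

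## 1 Introduction

A robot that moves among people typically predicts their motion, surrounds the prediction with a tube, and plans against every trajectory in that tube. Conformal prediction (CP) supplies the radius from data [5]. People react to the plan, however, so each new tube changes the behavior that it is meant to cover. A poor prediction forces a wide tube, and the wide tube distorts the data from which a better prediction must be learned. We determine when a safe learner can escape this loop in few episodes.

**Safe calibration with a fixed predictor.** Mirzaeedodangeh et al. [1] use adversarially robust CP [6] to carry a safety certificate from one episode to the next. Their analysis depends on the gain $\kappa$, the product of the sensitivities of the environment and the planner. It gives the contraction factor $\gamma=2\kappa/(1-\kappa)$, and hence convergence for $\kappa<1/3$. They keep the predictor fixed and remark that small changes would allow it to be updated. For a fixed predictor the value $1/3$ is no real barrier, since a monotone version of their rule works for every $\kappa<1$ (Lemma 2).

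**Predictor updates make the constant exact.** Now let the learner also move the center of the tube, aiming for a radius within a constant factor of the smallest valid one. Under Assumptions 1 and 2 below, we prove the following.

- For $\kappa\ge1/3$, no safe learner guarantees any finite factor with a number of episodes subexponential in the horizon.
- For $\kappa<1/3$, the best factor attainable in polynomially many episodes lies between $1/(1-\gamma)$ and $2/(1-\gamma)$, for every benchmark level $0<\alpha'<\alpha$. It equals $1/(1-\gamma)$ when $\alpha'<\alpha/(d+1)$.
- If unsafe episodes are allowed, a finite factor is attainable for every $\kappa<1$ with no dependence on the horizon.

The lower bound applies to all learners that deploy open-loop policies, whether or not they use CP or tubes.

**Positioning and differences to prior work.** The follow-up [2] to [1] and performative risk control [3] maintain guarantees across deployments while tuning one scalar for a fixed model. Huang et al. [7] and Binny and Dixit [8] iterate calibration and planning without requiring intermediate deployments to be safe. The latter also retrain the predictor in experiments.

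Retraining under feedback is the subject of performative prediction [9]. The closest impossibility result is that of Mahrous and Di Pietro [4], who find a phase transition for conformal coverage at total-variation sensitivity one. They require coverage only at equilibrium. Our threshold concerns the width of the tube and arises from requiring safety in every episode. Saligrama [10] studies how safety can rule out informative experiments in general. To our knowledge, neither the threshold $1/3$ nor the factor $1/(1-\gamma)$ was known to be a limit for all learners.

Our algorithms build on established ideas. The calibration step is the shrinkage rule of [1], made monotone as in [3]. Sampling among far points is used for enclosing balls with outliers [11]. Discounting one side of a median goes back to noisy bisection [12], and we use it with centerpoints [13].

## 2 Problem Formulation

As in [1], an ego agent and its environment evolve from known initial states according to

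$$x_{t+1}=f_X(x_t,u_t),\qquad y_{t+1}=f_Y(y_t,x_t,u_t,\nu_t),\qquad t=0,\dots,T-1,$$

with $y_t\in\mathbb R^d$. The map $f_Y$ and the law of the exogenous noise $\nu=\nu_{0:T-1}$ are unknown. A policy is an input sequence $\pi=u_{0:T-1}$, and $y(\pi,\nu)=y_{1:T}$ is the resulting environment trajectory. We write $|\cdot|$ for the Euclidean norm and $\|z\|=\max_t|z_t|$ for sequences.

A cost $J$ and a safety function $H$ are known. A policy is *safe* if $\mathbb P\{H(x,y)\le0\}\ge1-\alpha$.

### 2.1 Tubes and the Closed-Loop Gain

A *tube* $B=(c,r)$ is the set $\{y:\|y-c\|\le r\}$, where $r\ge 0$. Its center $c$ is the predictor. The Hausdorff distance between tubes is

$$D(B,B')=\|c-c'\|+|r-r'|.$$

The planner returns a policy $\pi^\star(B)$ that minimizes $J$ subject to $H(x,\zeta)\le0$ for all $\zeta\in B$.

**Assumption 1.** The planner is defined for every tube. There are known constants $\beta_T,L_U$ with $\kappa:=\beta_TL_U\in(0,1)$ such that, for all arguments,

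$$\|y(\pi,\nu)-y(\pi',\nu)\|\le\beta_T\|\pi-\pi'\|,\qquad \|\pi^\star(B)-\pi^\star(B')\|\le L_U\,D(B,B').$$

The first inequality is the conclusion of [1, Lemma 2], and $\beta_T$ may be any constant for which it holds. The second extends [1, Assumption 3] from changes of the radius to changes of the whole tube. Writing $y(B,\nu)=y(\pi^\star(B),\nu)$, we obtain

$$\|y(B,\nu)-y(B',\nu)\|\le\kappa\,D(B,B').\tag{1}$$

A tube is *$\alpha$-valid* if $\mathbb P\{y(B,\nu)\in B\}\ge1-\alpha$. In that case $\pi^\star(B)$ is safe.

**Assumption 2.** We have $\alpha\in(0,1/2)$, and an $\alpha$-valid tube $B_0=(c_0,r_0)$ with $r_0>0$ is known.

Throughout, we use

$$\gamma=\frac{2\kappa}{1-\kappa},\qquad K=1+\gamma=\frac{1+\kappa}{1-\kappa},\qquad \rho_\kappa=\frac1{1-\gamma}=\frac{1-\kappa}{1-3\kappa}\quad(\text{for }\kappa<1/3).$$

**Running Example.** An escort robot reserves a corridor for a pedestrian. Let $T=2m$, and let $u_t$ and $y_t$ be scalars. The robot first announces upper walls $b_i=u_{i-1}$ and then sets lower walls $a_i=u_{m+i-1}$, for $i=1,\dots,m$. Its state is a linear shift register that stores past inputs. With $Y_i=y_{m+i}$, let

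$$H=\max_i\max\{a_i-Y_i,\ Y_i-b_i\},\qquad J=\tfrac12\max_i(b_i-a_i).$$

The planner is a linear program with the unique solution $a_i=c_{m+i}-r$, $b_i=c_{m+i}+r$. Hence $L_U=1$, and the cost of a tube equals its radius.

### 2.2 Episodic Learners and the Benchmark

In each episode, a learner chooses one policy, using past data and internal randomness, and observes independent rollouts of it. After at most $N$ episodes it recommends a policy.

The learner is *$\delta$-safe* if, in every environment satisfying Assumptions 1 and 2, all deployed and recommended policies are safe with probability at least $1-\delta$. This corresponds to $\sum_j\delta_j\le\delta$ in [1].

For $\alpha'\in(0,\alpha]$, the benchmark is

$$r_{\rm opt}=\inf\{r:\ (c,r)\text{ is }\alpha'\text{-valid for some }c\}.$$

Our upper bounds take $\alpha'<\alpha$, which leaves room for sampling error. They return a tube $(\hat c,\hat r)$ and recommend its policy.

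Fix $\kappa,\alpha,\alpha'$ and $d$. We call a factor $\rho$ *attainable* if, for every fixed $\varepsilon/r_0>0$ and $\delta>0$, some $\delta$-safe learner guarantees

$$\mathbb P\{\hat r\le\rho\,r_{\rm opt}+\varepsilon\}\ge1-\delta$$

with a number of episodes polynomial in $T$, uniformly over systems.

## 3 A Framework for Safe Predictor Updates

### 3.1 Moving and Recalibrating a Tube

Fix a reference tube $B^\circ=(c^\circ,r^\circ)$, and call a noise realization $\nu$ *typical* if $y(B^\circ,\nu)\in B^\circ$. All proofs are in Appendix A.

**Lemma 1 (Tube Geometry).** *Let Assumptions 1 and 2 hold, and let $B=(c,r)$.*

**(P1) Transfer.** *For typical $\nu$, we have $\|y(B,\nu)-c^\circ\|\le r^\circ+\kappa D(B,B^\circ)$.*

**(P2) Valid tubes are close.** *If $B$ and $B^\circ$ are $\alpha$-valid and $r\ge r^\circ$, then $D(B,B^\circ)\le 2r/(1-\kappa)$.*

**(P3) Safe recentering.** *If $r=r^\circ+K\|c-c^\circ\|$, then $B$ is valid at every level at which $B^\circ$ is valid.*

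**High-level intuition.** Suppose that a valid tube of radius zero exists and that our predictor is at distance $e$ from it. Validity may require radius $Ke$. The deployed tube is then at distance $(1+K)e=2e/(1-\kappa)$ from the ideal one, so the observed trajectories may be displaced by $\gamma e$. They are guaranteed to improve on the current predictor only if $\gamma<1$, that is, if $\kappa<1/3$.

**The calibration routine.** Fix a tolerance $\eta>0$ and a working level $\tilde\alpha\in(0,\alpha)$, and put $\Delta=(\alpha-\tilde\alpha)/2$. For a given center $c$, the routine $\mathrm{Cal}(c)$ starts from

$$r^{(0)}=r_0+K\|c-c_0\|.$$

In its $i$-th episode it runs $n$ rollouts of $\pi^\star(c,r^{(i)})$. It computes the empirical $(1-\alpha+\Delta)$-quantile $q_i$ of the scores $\|y-c\|$ and sets

$$r^{(i+1)}=\min\Big\{r^{(i)},\ \frac{q_i+\kappa r^{(i)}}{1+\kappa}\Big\}.\tag{2}$$

It returns $r^{(L)}$, where $L\ge0$ is the smallest integer with $(2\kappa/(1+\kappa))^Lr^{(0)}\le\eta$.

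The $p$-quantile of a distribution function $F$ is $\inf\{s:F(s)\ge p\}$. We call a calibration episode *accurate* if $q_i$ lies between the true $(1-\alpha)$- and $(1-\tilde\alpha)$-quantiles of its score.

**Lemma 2 (Calibration for Every Gain Below One).** *Let Assumptions 1 and 2 hold. Conditionally on the past, each episode is accurate with probability at least $1-2e^{-2n\Delta^2}$. If all episodes are accurate, then $r=\mathrm{Cal}(c)$ and $B=(c,r)$ satisfy:*

**(P1) Safety.** *All deployed tubes and $B$ are $\alpha$-valid.*

**(P2) Tightness.** $\mathbb P\{\|y(B,\nu)-c\|\ge r-\eta\}\ge\tilde\alpha$.

**(P3) Radius.** *For every $\tilde\alpha$-valid $B^\circ$, we have $r\le r^\circ+K\|c-c^\circ\|+\eta/(1-\kappa)$.*

### 3.2 Two Predictor Update Rules

Let $\kappa<1/3$, $\varepsilon\in(0,r_0]$ and $\delta\in(0,1/2)$. Both rules record $B_0$ and every tube returned by $\mathrm{Cal}$, and they output the narrowest recorded tube. Each has a deterministic bound $N$ on its number of episodes and uses

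$$n=\big\lceil \ln(4N/\delta)/(2\Delta^2)\big\rceil.\tag{3}$$

**Approach 1: Cutting with far rollouts.** This rule needs $\alpha'<\alpha/(d+1)$. Set

$$\theta=\frac1{d+1},\qquad g=\frac{\theta-\alpha'/\alpha}{3},\qquad \theta_1=\theta-g,\qquad \omega=\frac{\theta_1(1-\theta)}{\theta(1-\theta_1)}\in(0,1),$$

and calibrate with $\tilde\alpha=(1-g)\alpha$ and $\eta=(1-\gamma)\varepsilon/2$.

By Rado's theorem [13], every finite measure with a density on $\mathbb R^d$ has a *centerpoint*: a point such that every closed half-space containing it carries at least a fraction $\theta$ of the mass. For $d=1$ this is a median.

For each time $t$, keep a weight function $w_t$ on $\mathbb R^d$. Initially it is the indicator of the ball of radius $4r_0$ around $c_{0,t}$. Run

$$M=\Big\lceil\frac{dT\ln(4r_0/\eta)+\ln(2/\delta)}{2g^2}\Big\rceil$$

rounds of the following steps.

1. Let $c_t$ be a centerpoint of $w_t$ for each $t$, and compute $r=\mathrm{Cal}(c)$.
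2. Run one more episode of $n$ rollouts under $\pi^\star(c,r)$. Select the first rollout $y$ with $\|y-c\|\ge r-\eta$. If there is none, end the round.
3. Choose $t$ with $|y_t-c_t|=\|y-c\|$. Multiply $w_t$ by $\omega$ on $\{z:\langle z-c_t,\,y_t-c_t\rangle\le0\}$.

**Approach 2: Using a rollout as the predictor.** This rule needs only $\alpha'<\alpha$. Fix $\lambda\in(0,1/2]$ and set

$$\ell=\lceil\rho_\kappa\ln(6/\lambda)\rceil,\qquad s=\lceil\log_2(2r_0/\varepsilon)\rceil,\qquad S=\lceil(1-\alpha')^{-\ell}\ln(2s/\delta)\rceil.$$

Calibrate with $\tilde\alpha=\alpha'$ and $\eta=(1-\gamma)\varepsilon/8$.

A *trial* starts from a center $c$ and repeats the following step $\ell$ times: compute $r=\mathrm{Cal}(c)$, draw one fresh rollout $y$ under $\pi^\star(c,r)$, and replace $c$ by $y$. It then calibrates the final center. The trial is abandoned as soon as $\|c-c_0\|>6r_0$.

A *stage* consists of $S$ trials. All of them start from the center of the narrowest tube recorded before the stage. The rule runs $s$ stages.

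### 3.3 Main Guarantees: Lower Bound, Matching Upper Bounds, and the Role of Safety

**Theorem 1 (Exponential Lower Bound).** *Let $\kappa\in(0,1)$, $0<\alpha'\le\alpha<1/2$ and $d\ge1$. Let $T$ be even with $k:=\lfloor T\alpha'/(6\alpha)\rfloor\ge1$. There is a planning problem, in which the cost of a tube is its radius, and a finite family of environments satisfying Assumptions 1 and 2 with $L_U=1$, $\beta_T=\kappa$ and $r_0=2$, with the following property. For every $\delta$-safe learner with $N$ episodes, some environment in the family has*

$$r_{\rm opt}\le\max\{1-\gamma,\,0\},$$

*while*

$$\mathbb P\{\text{every deployed or recommended policy has }J\ge1\}\ \ge\ 1-\delta-N2^{-k}.$$

*This remains true if each episode reveals the exact trajectory distribution of its policy.*

For the next two theorems, let Assumptions 1 and 2 hold with $\kappa<1/3$. Let $\varepsilon\in(0,r_0]$, $\delta\in(0,1/2)$ and $\Lambda=\ln(2\rho_\kappa r_0/\varepsilon)$.

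**Theorem 2 (The Optimal Factor).** *If $0<\alpha'<\alpha/(d+1)$, then with probability at least $1-\delta$, Approach 1 deploys and returns only $\alpha$-valid tubes, and*

$$\hat r\le\frac{1-\kappa}{1-3\kappa}\,r_{\rm opt}+\varepsilon.$$

*It uses $N=O\big(g^{-2}\Lambda(dT\Lambda+\ln(1/\delta))\big)$ episodes of $O\big((g\alpha)^{-2}\ln(N/\delta)\big)$ rollouts each.*

**Theorem 3 (A Horizon-Free Guarantee).** *If $0<\alpha'<\alpha$, then with probability at least $1-\delta$, Approach 2 deploys and returns only $\alpha$-valid tubes, and*

$$\hat r\le\frac{2}{1-\lambda}\cdot\frac{1-\kappa}{1-3\kappa}\,r_{\rm opt}+\varepsilon.$$

*It uses $N=O\big(\ell(1-\alpha')^{-\ell}\Lambda^2\ln(2\Lambda/\delta)\big)$ episodes of $O\big((\alpha-\alpha')^{-2}\ln(N/\delta)\big)$ rollouts each. Neither number depends on $T$ or $d$.*

**Corollary 1 (Sharp Threshold).** *Let Assumptions 1 and 2 hold, and fix $d$ and $\alpha'\in(0,\alpha)$. A finite factor is attainable if and only if $\kappa<1/3$. In that case the infimum of the attainable factors lies in $[\rho_\kappa,2\rho_\kappa]$. If $\alpha'<\alpha/(d+1)$, it equals $\rho_\kappa$ and is attained.*

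The barrier at $1/3$ disappears if we drop either the limit on episodes or their safety.

**Proposition 1 (Both Restrictions Matter).** *Let Assumptions 1 and 2 hold with any $\kappa<1$, and let $0<\alpha'<\alpha$, $\varepsilon\in(0,r_0]$ and $\delta\in(0,1/2)$. Each learner below returns an $\alpha$-valid tube with the stated radius, with probability at least $1-\delta$.*

**(P1) Exponentially many safe episodes.** *A $\delta$-safe learner achieves $\hat r\le r_{\rm opt}+\varepsilon$ in $(C_\kappa r_0/\varepsilon)^{dT+1}$ episodes, where $C_\kappa$ depends only on $\kappa$.*

**(P2) Few unsafe episodes.** *A learner that may deploy unsafe policies achieves $\hat r\le(1+K^2)r_{\rm opt}+\varepsilon$ with a number of episodes independent of $T$ and $d$.*

## 4 Case Study

### 4.1 An Escort Corridor with a Hidden Cue

We now complete the running example to obtain the family in Theorem 1. At step $i$, the pedestrian intends to sidestep if $\xi_i=1$. The $\xi_i$ are independent Bernoulli variables whose mean $p$ is defined by

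$$(1-p)^m=(1-\alpha)^2.\tag{4}$$

In all environments, $y_t=0$ for $t\le m$.

**The passive pedestrian.** In the environment $E_\varnothing$, we have $Y_i=2\xi_i$ under every policy.

**The responsive pedestrians.** Let $h=\min\{\gamma,1\}$. For each set $\sigma\subseteq\{1,\dots,m\}$ of size $k$, define the response level

$$\varphi_\sigma(\pi)=\min\Big\{1,\ \frac{(2-\max_{i\in\sigma}b_i)^+}{2+h}\Big\}.$$

In the environment $E_\sigma$, the position $Y_i$ is given by the following table.

| | $\xi_i=0$ | $\xi_i=1$ |
|---|---|---|
| $i\notin\sigma$ | $h\varphi_\sigma$ | $2-h\varphi_\sigma$ |
| $i\in\sigma$ | $-h\varphi_\sigma$ | $2$ |

**Observations.** The pedestrian responds only if the corridor leaves too little room for a sidestep at every step in $\sigma$. At full response, the trajectory lies in a tube of radius $1-h$ with probability at least $1-\alpha'$. A robot that must also be safe for the passive pedestrian can restrict at most half of the steps at once. It is therefore unlikely to restrict all of $\sigma$.

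At $\kappa=1/3$, lowering the upper walls on $\sigma$ from $2$ to $-1$ is a policy change of size three. It moves the pedestrian by one, which is just enough to merge the positions $0$ and $2$ at the other steps.

### 4.2 Discussion

The factor $\rho_\kappa$ equals $9/7$ at $\kappa=0.1$, $2$ at $\kappa=0.2$, and $7$ at $\kappa=0.3$. At $\kappa=0.6$, the value used in the quadcopter study of [1], safe calibration of a fixed predictor is still fast. Any efficient approximation guarantee for learning the predictor at that gain needs structure beyond Assumption 1.

The lower bound is a worst-case statement. Its environments react to a plan that is announced in advance, which the model of [1] permits. It does not address feedback policies, or learners that mix policies within an episode and count only the average risk.

The upper bounds concern the radius and count episodes and rollouts, not computation. Approaches 1 and 2 temporarily deploy tubes of radius up to $13r_0$. For $\alpha/(d+1)\le\alpha'<\alpha$, the threshold is exact, but we have determined the optimal factor only up to a factor of two.

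## References

[1] O. Mirzaeedodangeh, E. Shekhtman, N. Matni, L. Lindemann. Safe planning in interactive environments via iterative policy updates and adversarially robust conformal prediction. arXiv:2511.10586, 2025.

[2] O. Mirzaeedodangeh, E. Shekhtman, N. Matni, L. Lindemann. Robust conformal CBF and CLF controllers via iterative policy updates. arXiv:2606.15366, 2026.

[3] V. Li, B. Chen, Y. Mao, Q. Lei, Z. Deng. Performative risk control: Calibrating models for reliable deployment under performativity. arXiv:2505.24097, 2025.

[4] A. Mahrous, R. Di Pietro. Conformal prediction at performative equilibrium: The price of performativity. arXiv:2611.05277, 2026.

[5] L. Lindemann, M. Cleaveland, G. Shim, G. J. Pappas. Safe planning in dynamic environments using conformal prediction. *IEEE Robotics and Automation Letters* 8(8), 2023.

[6] A. Gendler, T.-W. Weng, L. Daniel, Y. Romano. Adversarially robust conformal prediction. *ICLR*, 2022.

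[7] Z. Huang et al. Interaction-aware conformal prediction for crowd navigation. arXiv:2502.06221, 2025.

[8] A. E. Binny, A. Dixit. Who moved my distribution? Conformal prediction for interactive multi-agent systems. arXiv:2511.11567, 2025.

[9] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.

[10] V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.

[11] H. Ding. Sublinear time algorithms for several geometric optimization (with outliers) problems in machine learning. arXiv:2301.02870, 2023.

[12] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory* 9(3), 1963.

[13] R. Rado. A theorem on general measure. *Journal of the London Mathematical Society* 21, 1946.

[14] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18(3), 1990.

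## Appendix A: Deferred Proofs

In Sections A.4, A.5 and A.7, we fix an arbitrary $\alpha'$-valid tube $B^\circ$ and prove the bound with $r^\circ$ in place of $r_{\rm opt}$. A fresh noise realization is then typical with probability at least $1-\alpha'$. The algorithms do not depend on $B^\circ$, so letting $r^\circ\downarrow r_{\rm opt}$ gives the stated results by continuity of probability.

### A.1 Proof of Lemma 1

Write $e=\|c-c^\circ\|$ and $D=D(B,B^\circ)$. Part (P1) follows from (1) and the triangle inequality.

For (P2), the events $\{y(B,\nu)\in B\}$ and $\{\nu\text{ is typical}\}$ both have probability above $1/2$, so some $\nu$ lies in both. For this $\nu$, (P1) gives $e\le r+r^\circ+\kappa D$. Adding $r-r^\circ$ to both sides gives $D\le2r+\kappa D$.

For (P3), we have $D=(1+K)e$. For typical $\nu$, (P1) gives

$$\|y(B,\nu)-c\|\le e+r^\circ+\kappa(1+K)e=r^\circ+Ke=r.\qquad\blacksquare$$

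### A.2 Proof of Lemma 2

**Step 1: Accuracy.** Let $F$ and $F_n$ be the true and empirical score distributions in an episode. By [14], $\sup|F_n-F|\le\Delta$ with probability at least $1-2e^{-2n\Delta^2}$. On this event,

$$F(q_i)\ge F_n(q_i)-\Delta\ge1-\alpha.$$

At the true $(1-\tilde\alpha)$-quantile, $F_n$ is at least $1-\tilde\alpha-\Delta=1-\alpha+\Delta$, so $q_i$ is no larger than that quantile. Hence the episode is accurate.

**Step 2: Safety.** The first tube is $\alpha$-valid by Lemma 1(P3), applied to $B_0$. If (2) decreases the radius, then

$$r^{(i+1)}=q_i+\kappa\,(r^{(i)}-r^{(i+1)}).$$

By (1), every $\nu$ with score at most $q_i$ under the old tube has score at most $r^{(i+1)}$ under the new one. By accuracy, these $\nu$ have probability at least $1-\alpha$. This proves (P1).

**Step 3: Contraction.** Let $Q(r)$ be the true $(1-\tilde\alpha)$-quantile of the score under $(c,r)$. It is nonnegative, and it is $\kappa$-Lipschitz by (1). Put $\mu_i=r^{(i)}-Q(r^{(i)})$. Accuracy gives

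$$r^{(i)}-r^{(i+1)}=\frac{(r^{(i)}-q_i)^+}{1+\kappa}\ge\frac{\mu_i^+}{1+\kappa}.$$

Therefore

$$\mu_{i+1}\le\mu_i-(1-\kappa)(r^{(i)}-r^{(i+1)})\le\frac{2\kappa}{1+\kappa}\,\mu_i^+.$$

Since $\mu_0\le r^{(0)}$, the returned radius satisfies $r-\eta\le Q(r)$. A score is at least its $(1-\tilde\alpha)$-quantile with probability at least $\tilde\alpha$. This proves (P2).

**Step 4: Radius.** Part (P3) is immediate if $r<r^\circ$. Otherwise, with $e=\|c-c^\circ\|$, Lemma 1(P1) gives

$$r-\eta\le Q(r)\le e+r^\circ+\kappa(e+r-r^\circ).$$

Rearranging proves (P3). $\blacksquare$

If $\kappa<1/3$ and $\|c-c_0\|\le6r_0$, then $K<2$ and $2\kappa/(1+\kappa)<1/2$. Thus $r^{(0)}\le13r_0$, and each call in Approaches 1 and 2 takes $O(\Lambda)$ episodes.

### A.3 Proof of Theorem 1

We use the environments of Section 4.1. For $d>1$, place the pedestrian on the first coordinate axis and let $H$ depend only on that coordinate. The planner then uses the first coordinate of each $c_t$, and the argument is unchanged.

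**Step 1: The assumptions hold.** All upper walls are stored in $x_t$ for $t\ge m$. Let $\nu_t$ consist of the time index $t$ and, for $t\ge m$, the variable $\xi_{t+1-m}$. Then each environment has the form $y_{t+1}=f_Y(x_t,\nu_t)$, with $f_Y$ Lipschitz in $x_t$ and noise independent over time.

The function $\varphi_\sigma$ is $1/(2+h)$-Lipschitz in $\|\pi\|$. Hence the trajectory is Lipschitz in the policy with constant

$$\frac h{2+h}\le\frac\gamma{2+\gamma}=\kappa.$$

The tube $B_0=(0,2)$ gives $b_i=2$ for all $i$, so $\varphi_\sigma=0$. It therefore has coverage one in every environment.

**Step 2: Each $E_\sigma$ has a narrow valid tube.** Let $c_t=0$ for $t\le m$. Let $c_{m+i}=-1$ for $i\in\sigma$ and $c_{m+i}=1$ for $i\notin\sigma$. Take the radius $1-h$.

The planner sets $b_i=-h$ on $\sigma$, so $\varphi_\sigma=1$. For $i\notin\sigma$, both possible positions $h$ and $2-h$ are within $1-h$ of $1$. For $i\in\sigma$ with $\xi_i=0$, the position $-h$ is within $1-h$ of $-1$. The coverage is thus at least

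$$(1-p)^k=(1-\alpha)^{2k/m}\ge e^{-3\alpha k/m}\ge e^{-\alpha'}\ge1-\alpha'.$$

Here we used $-\ln(1-\alpha)\le3\alpha/2$ on $[0,1/2]$ and $k\le m\alpha'/(3\alpha)$. It follows that $r_{\rm opt}\le1-h=\max\{1-\gamma,0\}$.

**Step 3: Policies that are safe in $E_\varnothing$.** Let $\pi$ be such a policy, and put $I(\pi)=\{i:b_i<2\}$. A sidestep at any $i\in I(\pi)$ violates the constraint. Hence $(1-p)^{|I(\pi)|}\ge1-\alpha$, and (4) gives

$$|I(\pi)|\le m/2.\tag{5}$$

Since $k\ge1$, we have $m\ge3$, so $p\le\alpha<1-\alpha$. If some $a_i$ were positive, the constraint could hold only when $\xi_i=1$, which has probability $p$. Thus $a_i\le0$ for all $i$. By (5), some $b_i$ is at least $2$. Therefore $J(\pi)\ge1$.

**Step 4: These policies rarely reveal $\sigma$.** If $\sigma\not\subseteq I(\pi)$, then $\varphi_\sigma(\pi)=0$. In that case $E_\sigma$ and $E_\varnothing$ produce the same trajectory for every noise realization. For a uniformly random $\sigma$ of size $k$, (5) gives

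$$\mathbb P\{\sigma\subseteq I(\pi)\}=\binom{|I(\pi)|}{k}\Big/\binom mk\le2^{-k}.$$

**Step 5: Coupling.** Run the learner in $E_\varnothing$, and draw $\sigma$ uniformly and independently of this run. With probability at least $1-\delta$, all deployed and recommended policies are safe in $E_\varnothing$. Given any such run, Step 4 shows that, with probability at least $1-N2^{-k}$, no deployed policy has $\sigma\subseteq I(\pi)$.

On these two events, consider the run in $E_\sigma$ with the same noise and internal randomness. By induction over episodes, it has the same policies and observations. This also holds if exact distributions are observed. By Step 3, all its policies have cost at least one.

Averaged over $\sigma$, this event has probability at least $1-\delta-N2^{-k}$. The same bound therefore holds for some fixed $\sigma$. $\blacksquare$

### A.4 Proof of Theorem 2

A centerpoint lies in the ball that supports its measure, since otherwise some half-space containing it would have zero mass. Hence $\|c-c_0\|\le4r_0$ in every round. This gives $N=O(M\Lambda)$, and (3) with $\Delta=g\alpha/2$ gives the rollout count.

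**Step 1: A good event.** Call a round *tight* if its calibrated tube satisfies the inequality in Lemma 2(P2). This is determined before the round's extra episode. In a tight round, no rollout is selected with probability at most

$$(1-\tilde\alpha)^n\le e^{-2n\Delta^2}.$$

By Lemma 2, (3) and a union bound, the following holds with probability at least $1-\delta/2$: all calibration episodes are accurate, all rounds are tight, and every round selects a rollout. On this event, all deployed and recorded tubes are $\alpha$-valid.

Call a round *misleading* if it is tight and selects a rollout with atypical noise. The selected noise has the law of $\nu$ conditioned on $\|y(B,\nu)-c\|\ge r-\eta$. Given the past, a round is therefore misleading with probability at most

$$\frac{\alpha'}{\tilde\alpha}=\frac{\theta-3g}{1-g}\le\theta-2g.$$

By the Azuma–Hoeffding inequality, more than $\theta_1M$ rounds are misleading with probability at most $e^{-2g^2M}\le\delta/2$.

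We now work on the event that neither failure occurs. Suppose, for a contradiction, that every recorded radius satisfies

$$r>\rho_\kappa r^\circ+\varepsilon=\frac{r^\circ+2\eta}{1-\gamma}.\tag{6}$$

**Step 2: Typical rollouts never discount the target.** Let $Z_t$ be the ball of radius $\eta$ around $c^\circ_t$. By (6), $r_0>r^\circ$, so Lemma 1(P2) gives $\|c^\circ-c_0\|\le3r_0$. Since $\eta\le r_0$, the initial weight is one on each $Z_t$.

Consider a round that is not misleading, with tube $(c,r)$, selected rollout $y$ and selected time $t$. Lemma 1(P1) and (P2) give $\|y-c^\circ\|\le r^\circ+\gamma r$. For every $z\in Z_t$, inequality (6) then yields

$$|y_t-z|\le r^\circ+\gamma r+\eta<r-\eta\le|y_t-c_t|.$$

Expanding the squares shows that $\langle z-c_t,\,y_t-c_t\rangle>0$. The round therefore leaves the weights on $Z_t$ unchanged.

**Step 3: A potential argument.** Let $W=\prod_t\int w_t$, with initial value $W_0$ and final value $W_M$. Only misleading rounds discount the sets $Z_t$, and each round changes only one $w_t$. Hence

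$$W_M/W_0\ge\omega^{\theta_1M}\,\big(\eta/(4r_0)\big)^{dT}.$$

In every round, $y_t\ne c_t$ because $r>\eta$. The discounted set is thus a closed half-space containing the centerpoint, and it carries at least a fraction $\theta$ of $\int w_t$. Hence

$$W_M/W_0\le(1-\theta+\theta\omega)^M.$$

The choice of $\omega$ gives $1-\theta+\theta\omega=(1-\theta)/(1-\theta_1)$, and so

$$\ln(1-\theta+\theta\omega)-\theta_1\ln\omega=-\theta_1\ln\frac{\theta_1}\theta-(1-\theta_1)\ln\frac{1-\theta_1}{1-\theta}\le-2g^2,$$

where the last step is Pinsker's inequality. Combining the three bounds gives $2g^2M\le dT\ln(4r_0/\eta)$. This contradicts the choice of $M$, so some recorded radius violates (6). $\blacksquare$

### A.5 Proof of Theorem 3

Every calibrated center is within $6r_0$ of $c_0$. Hence $N=O(sS\ell\Lambda)$, and (3) gives the rollout count.

**Step 1: A good event.** With probability at least $1-\delta/2$, all calibration episodes are accurate. Then all deployed and recorded tubes are $\alpha$-valid.

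Draw in advance the $\ell$ noise realizations that each trial uses for its predictor updates. Call the trial *lucky* if all of them are typical. Trials are independently lucky with probability at least $(1-\alpha')^\ell$. By the choice of $S$, every stage contains a lucky trial with probability at least $1-\delta/2$. We work on both events.

**Step 2: Progress in one stage.** Put $A=(r^\circ+\eta/2)/(1-\gamma)$, and let $R\le r_0$ be the smallest radius recorded before a stage. We claim that the smallest radius after the stage is at most

$$2A+\eta+\lambda R.\tag{7}$$

We may assume that all radii recorded by the end of the stage exceed $2A$, and hence exceed $r^\circ$. Then $A\le r_0$, and Lemma 1(P2) gives $\|c^\circ-c_0\|\le3r_0$.

Follow a lucky trial, and let $e_i$ be the distance from its $i$-th center to $c^\circ$. Lemma 1(P2) gives $e_0\le3R$. By Lemma 2(P3), the $i$-th calibrated tube is at distance at most $(2e_i+\eta)/(1-\kappa)$ from $B^\circ$. Since $\kappa/(1-\kappa)\le1/2$, Lemma 1(P1) yields

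$$e_{i+1}\le r^\circ+\gamma e_i+\eta/2=(1-\gamma)A+\gamma e_i.$$

Thus $e_i\le\max\{A,e_0\}\le3r_0$, so the trial is never abandoned. Moreover, $e_\ell\le A+3\gamma^\ell R$. By Lemma 2(P3), the final radius of the trial is at most

$$r^\circ+(1+\gamma)A+6\gamma^\ell R+\tfrac32\eta=2A+\eta+6\gamma^\ell R.$$

Since $6\gamma^\ell\le6e^{-(1-\gamma)\ell}\le\lambda$, this proves (7).

**Step 3: Iteration.** Applying (7) over $s$ stages gives

$$\hat r\le\frac{2A+\eta}{1-\lambda}+\lambda^sr_0\le\frac{2\rho_\kappa r^\circ}{1-\lambda}+\frac{4\eta}{1-\gamma}+2^{-s}r_0\le\frac{2\rho_\kappa r^\circ}{1-\lambda}+\varepsilon.\qquad\blacksquare$$

### A.6 Proof of Corollary 1

The upper bounds are Theorems 2 and 3. For the lower bounds, take any $\rho\in[0,\rho_\kappa)$ if $\kappa<1/3$, and any finite $\rho\ge0$ otherwise. Choose $\varepsilon>0$ with

$$\rho\max\{1-\gamma,0\}+\varepsilon<1,$$

and let $\delta=1/4$. A learner that guarantees the factor $\rho$ recommends a policy of cost below one with probability at least $3/4$ in every $E_\sigma$. Theorem 1 then gives $3/4-N2^{-k}\le1/4$. Hence $N\ge2^{k-1}$, which is exponential in $T$. $\blacksquare$

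### A.7 Proof of Proposition 1

Both learners calibrate with $\tilde\alpha=\alpha'$, $\eta=(1-\kappa)\varepsilon/2$ and the sample size (3). They return the narrowest of $B_0$ and their calibrated tubes. With probability at least $1-\delta/2$, all calibration episodes are accurate. Then all calibration tubes are $\alpha$-valid, and Lemma 2(P3) gives

$$\mathrm{Cal}(c)\le r^\circ+K\|c-c^\circ\|+\varepsilon/2\tag{8}$$

for every calibrated center. If $r_0\le r^\circ$, the tube $B_0$ meets both radius bounds. Otherwise, Lemma 1(P2) gives $\|c^\circ-c_0\|\le R:=2r_0/(1-\kappa)$.

**Part (P1).** Calibrate every center in an $\varepsilon/(2K)$-net of $\{c:\|c-c_0\|\le R\}$. By a volume comparison, there is such a net with at most $(1+4KR/\varepsilon)^{dT}$ points. Each call takes $O_\kappa(\ln(2r_0/\varepsilon))$ episodes. Applying (8) to the net point nearest to $c^\circ$ proves the claim.

**Part (P2).** Choose $\ell$ with $K\kappa^\ell R\le\varepsilon/2$. Starting from $c_0$, repeat $\ell$ times: deploy $\pi^\star(c,0)$ and replace $c$ by one rollout. Calibrate the final center if it is within $2R$ of $c_0$. Perform $\lceil(1-\alpha')^{-\ell}\ln(2/\delta)\rceil$ independent repetitions of this procedure. The number of episodes does not depend on $T$ or $d$.

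With probability at least $1-\delta/2$, some repetition uses only typical noise in its $\ell$ updates. Let $e_i$ be the distance from its $i$-th center to $c^\circ$. Lemma 1(P1) gives $e_{i+1}\le r^\circ+\kappa(e_i+r^\circ)$, that is,

$$e_{i+1}-Kr^\circ\le\kappa\,(e_i-Kr^\circ).$$

Since $Kr^\circ\le R$ and $e_0\le R$, we have $e_\ell\le R$, so the final center is calibrated. Also $e_\ell\le Kr^\circ+\kappa^\ell R$. Substituting this into (8) gives $\hat r\le(1+K^2)r^\circ+\varepsilon$. $\blacksquare$
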